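\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\title{Quantum backtracking beyond the effective resistance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantum search for one of $k$ marked vertices in a bounded-degree tree of unknown structure and depth at most $n$. The bound of Jarret and Wan, as refined in later work, is $\sqrt{TR}$ queries up to logarithmic factors, where $T$ is the size of the tree and $R$ is the effective resistance between the root and the marked vertices. We replace $\sqrt{TR}$ by $\Lambda=\min\sum_\ell\sqrt{T_\ell E_\ell}$. Here $T_\ell$ is the size of level $\ell$, $E_\ell$ is the energy that a unit flow dissipates on that level, and the minimum is over flows to the marked vertices. The parameter $\Lambda$ never exceeds $\sqrt{TR}$ and can be exponentially smaller.

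Our algorithm is given only bounds on the depth and degree. On every tree it makes $\Lambda\cdot\mathrm{poly}(n)$ queries. If the sequence of level sizes has $q$ monotone runs, it makes $q\Lambda\cdot\mathrm{polylog}(kn)$ queries. It does so by learning edge weights while pruning the tree at random. We also prove an $\Omega(\Lambda)$ lower bound for prescribed level sizes and prescribed numbers of ancestors of solutions on each level, subject to divisibility and bounded-growth conditions.
\end{abstract}

\section{Introduction}

This paper gives a faster quantum algorithm for finding a marked vertex in a tree that is accessible only through local queries. Such trees arise when a constraint satisfaction problem is solved by backtracking. The vertices are the partial assignments that have not been ruled out, and the marked vertices are the solutions.

Montanaro \cite{Mon} showed that a quantum walk explores these trees almost quadratically faster than an exhaustive traversal. Jarret and Wan \cite{JW} then expressed the cost of finding a solution through effective resistance, and subsequent work \cite{Pid,AGJ} brought it to $\sqrt{TR}$ up to logarithmic factors. This bound has two weaknesses. It multiplies the size of every level by the resistance of every other level, even if the tree is wide at one depth and resistive at another. Moreover, $R=\Omega(1)$ in a tree of bounded degree, so the bound remains $\Omega(\sqrt T)$ however plentiful the solutions are.

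To state the improvement, let $T_\ell$ be the number of vertices at depth $\ell$. A \emph{flow} is a probability distribution $\mu$ on the marked vertices. Its current $\theta_v$ into a vertex $v$ is the $\mu$-mass of the subtree rooted at $v$, and its energy $E_\ell$ on level $\ell$ is the sum of $\theta_v^2$ over that level. By Thomson's principle, $R=\min_\mu\sum_{\ell\ge1}E_\ell$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Lambda}
\Lambda:=\min_\mu\sum_{\ell=1}^n\sqrt{T_\ell E_\ell}\;\le\;\sqrt{TR}.
\end{equation}
For example, suppose that the solutions all lie at depth $n$ and are divided equally among their $k_\ell$ ancestors on level $\ell$, for each $\ell$. We then call them \emph{evenly spread}. In this case $\Lambda=\sum_\ell\sqrt{T_\ell/k_\ell}$, the cost of one Grover search per level.

The quantity $\Lambda$ is what the resistance bound becomes under the best choice of one edge weight per level. The difficulty is that this choice depends on the unknown level sizes and on where the solutions lie. We cannot try all the candidates, since there are exponentially many even among monotone weightings. Our algorithm learns the level sizes coarsely as it descends, and uses random pruning in place of information about the solutions.

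Throughout, trees have bounded degree, and $\Ot$ hides factors polylogarithmic in $n$ only. The dependence on $k$ is shown explicitly, because $\log k$ may be of order $n$.

\subsection{Previous work}

Montanaro's algorithm builds on the electric-network walk of Belovs \cite{Bel}. In the next two theorems, $T$ is an upper bound on the tree size that is supplied to the algorithm.

\begin{thm}[\cite{Mon}]
With failure probability $\delta$, a marked vertex can be detected with $O(\sqrt{Tn}\log(1/\delta))$ queries and found with $O(\sqrt T\,n^{3/2}\log n\log(1/\delta))$ queries.
\end{thm}

Let $R_{\max}\ge R$ be the largest finite effective resistance between a vertex and the marked vertices below it. The theorem that we improve is the following.

\begin{thm}[\cite{JW}]\label{thm:JW}
With failure probability $\delta$, a marked vertex can be found with $O(\sqrt{TR_{\max}}\log^4(kR)\log(1/\delta))$ queries.
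\end{thm}

Piddock removed the maximum over subtrees and extended the result to weighted graphs. Apers, Gily\'en and Jeffery \cite{AGJ} independently obtained the same bound with different logarithmic factors.

\begin{thm}[\cite{Pid}]\label{thm:Pid}
Given a weighted graph and an upper bound $W$ on its total weight, a marked vertex can be found in $O(\sqrt{WR}\log^3(2k))$ walk steps, where $R$ is the weighted effective resistance from the starting vertex to the marked set.
\end{thm}

In Theorem~\ref{thm:Pid} the weights are part of the input. Vihrovs \cite{Vih} prescribes weights for trees whose edges take different times to compute.

Two other bounds can be smaller than $\sqrt{TR}$. Ambainis and Kokainis \cite{AK} achieve $\sqrt{T'}\,\mathrm{poly}(n)$ queries, where $T'$ is the number of vertices visited by depth-first search. Apers and Piddock \cite{AP} achieve $\sqrt{\mathrm{HT}}\,\mathrm{polylog}(T)$ on trees, where $\mathrm{HT}$ is the hitting time of the random walk from the root. Their method was recently sharpened by Apers, Roland and Zhang \cite{ARZ}. Section~\ref{sec:Lambda} gives trees on which all of these bounds are exponential in $n$ and ours is polynomial. We do not claim that ours is the smallest on every tree; interleaving the algorithms attains the minimum.

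Several of our tools are borrowed. The walk is that of Belovs, and the pendant edges that we attach to it are Piddock's. Random evolution times replace phase estimation in \cite{BKS}. Tests of tree size are used to choose truncations in \cite{AK,MonBB}. Random control of a population, level by level, is a classical technique \cite{Chen,AV}. Our survival estimate adapts the second-moment argument that relates percolation on trees to energy \cite{Lyo}.

\subsection{Main results}

A \emph{level weighting} is a sequence $w=(w_1,\dots,w_D)$ of positive numbers, with $1\le D\le n$. It gives conductance $w_\ell$ to the edges entering level $\ell$ and discards the vertices deeper than $D$. A sequence has \emph{$p$ monotone runs} if its indices can be split into at most $p$ intervals on each of which it is monotone. For a flow $\mu$ supported at depths at most $D$, put
\[
W(w)=\sum_{\ell=1}^Dw_\ell T_\ell,\qquad \cE_w(\mu)=\sum_{\ell=1}^D\frac{E_\ell}{w_\ell}.
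\]
Thus $\min_\mu\cE_w(\mu)$ is the effective resistance of the reweighted tree. Our main theorem says that one algorithm competes with all level weightings at once.

\begin{thm}\label{thm:main}
There is a quantum algorithm for bounded-degree trees that is given only the oracles, the depth bound $n$, the degree bound and $\delta\in(0,1/2]$, and has the following properties. Let $w$ be any level weighting with $p$ monotone runs.
\begin{enumerate}[label=(\alph*)]
\item Let $\mu$ be any flow supported on $k_\mu$ marked vertices of depth at most $D$. With probability at least $1-\delta$, the algorithm returns a marked vertex within
\[
O\Big(p\sqrt{W(w)\,\cE_w(\mu)}\;\log^2(2k_\mu)\,\log^5n\,\log(1/\delta)\Big)\quad\text{queries.}
\]
\item Suppose that no vertex is marked and that $D$ is at least the depth of the tree. With probability at least $1-\delta$, the algorithm returns ``none'' within
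\[
O\Big(p\sqrt{W(w)\textstyle\sum_\ell 1/w_\ell}\;\log^5n\,\log(1/\delta)\Big)\quad\text{queries.}
\]
\end{enumerate}
It uses $\mathrm{poly}(n)$ qubits and $\mathrm{poly}(n)$ other gates per query.
\end{thm}

The constant weighting gives $\Ot(\sqrt{TR}\log^2(2k))$ queries with no knowledge of $T$. This recovers the query bound of Theorem~\ref{thm:JW}, with $R$ in place of $R_{\max}$, up to logarithmic factors. Other weightings give the next two results, which we state for constant $\delta$. We say that a tree has a \emph{$q$-run profile} if its nonzero level sizes are within a constant factor of a sequence with $q$ monotone runs. A tree that widens and then narrows has $q=2$.

\begin{cor}\label{cor:Lambda}
If $k\ge1$, the algorithm finds a marked vertex with $\Ot(n\Lambda\log^2(2k))$ queries, which is $\Ot(n^3\Lambda)$. If the tree has a $q$-run profile, it does so with $\Ot\big((q+\log(2k))\,\Lambda\log^2(2k)\big)$ queries.
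\end{cor}

The second corollary has no dependence on $k$. It replaces the depth in the bound $\sqrt{Tn}$ by the spread of the depths.

\begin{cor}\label{cor:spread}
Let $\sigma$ be the mean absolute deviation of the vertex depths from their median. The algorithm finds a marked vertex, or reports that there is none, with $\Ot(\sqrt{T(1+\sigma)})$ queries. If the tree has a $q$-run profile, it also does so with $\Ot(q\sum_\ell\sqrt{T_\ell})$ queries.
\end{cor}

Finally, $\Lambda$ cannot be improved, even if all the level statistics are known in advance.

\begin{thm}\label{thm:lower}
Fix an integer $d_0\ge2$. Let $t_0,\dots,t_n$ and $k_0,\dots,k_n$ be positive integers with $t_0=k_0=1$, $t_\ell\le d_0t_{\ell-1}$ and $k_\ell/k_{\ell-1}\in\{1,\dots,d_0\}$. There is a family of bounded-degree trees with level sizes $T_\ell=t_\ell k_\ell$, whose solutions are evenly spread over $k_\ell$ ancestors on level $\ell$, on which finding a marked vertex with probability $2/3$ requires
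\[
\Omega\Big(\sum_{\ell=1}^n\sqrt{T_\ell/k_\ell}\Big)=\Omega(\Lambda)
\]
quantum queries. The implied constant depends only on $d_0$.
\end{thm}

On these families, Corollary~\ref{cor:Lambda} is optimal up to $\mathrm{poly}(n)$ in general, and up to $\mathrm{polylog}(kn)$ when $q$ is bounded. Proposition~\ref{prop:logk} shows that some power of $\log k$ is necessary. We have not determined whether the dependence on $q$ is.

\section{Preliminaries}

\subsection{Setting}

As in backtracking, a vertex is named by the sequence of choices that leads to it. Thus $\cT$ is a prefix-closed set of strings of length at most $n$ over an alphabet of constant size $d$, where $n,d\ge2$. The root $r$ is the empty string. We may query two oracles in superposition:
\begin{enumerate}
\item $h(v)$, the list of children of $v$;
\item $f(v)$, which is $1$ if $v$ is marked and $0$ otherwise.
\end{enumerate}
On strings outside $\cT$ they return the empty list and $0$. We assume that $r$ is unmarked and has a child, which can be checked with two queries. Gate counts allow arbitrary one-qubit rotations.

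\subsection{Notation}

\begin{itemize}
\item $T$ is the actual number of vertices, and $\ell_v$ is the depth of $v$.
\item $u\leftarrow v$ means that $u$ is a child of $v$.
\item $(a,b]$ is the set of levels $\{a+1,\dots,b\}$.
\item $L=\lfloor\log_2n\rfloor+1$ and $n_*=\lceil(n+1)\log_2d\rceil$, so that $k\le T\le2^{n_*}$.
\end{itemize}
The currents into the children of $v$ sum to at most $\theta_v$. Hence
\begin{equation}\label{eq:mono}
\sum_{u\leftarrow v}\theta_u^2\le\theta_v^2,\qquad\text{and so}\qquad 1\ge E_1\ge E_2\ge\cdots.
\end{equation}

We use \emph{bisection} in the following sense. Given a range of integers whose endpoints carry opposite labels, repeatedly label the midpoint and keep a half whose endpoints carry opposite labels. This finds two consecutive integers with opposite labels, whether or not the labelling is monotone.

\subsection{Diffusion operators}\label{sec:walk}

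A \emph{network} is a subtree $\cS\subseteq\cT$ containing $r$, with a conductance $c_v>0$ on the edge into each $v\ne r$, such that the sum of $1/c_v$ along every path from the root is at most $1$. We set $c_r=1$.

Given a set $X\subseteq\cS\setminus\{r\}$ and a threshold $t>0$, attach to each $x\in X$ an extra child $x'$ with conductance $c_{x'}=1/(8t)$. We call these children \emph{pendant}. The walk acts on the span of $\cS$ and the pendant vertices. For $v\in\cS$, let
\[
\ket{\psi_v}=\frac1{\sqrt{\nu_v}}\Big(\sqrt{c_v}\ket v-\sum_{u\leftarrow v}\sqrt{c_u}\ket u\Big),\qquad \nu_v=c_v+\sum_{u\leftarrow v}c_u,
\]
where the sums run over the children in $\cS$ and the pendant child, if any. Vectors $\ket{\psi_v}$ with the same depth parity have disjoint supports. Let $\Pi_0$ and $\Pi_1$ project onto their spans for even and odd depth respectively, and put
\[
U=(I-2\Pi_1)(I-2\Pi_0).
\]

In our applications, $\cS$ is obtained from $\cT$ by a depth cutoff and stored hash functions, the conductances depend only on depth, and $X$ is defined by depth or by $f$. To apply a reflection, we rewrite a basis vertex as the pair consisting of the relevant $v$ and a local index. We then query $h(v)$ and $f(v)$, reflect the local index, and uncompute. So controlled $U^{\pm1}$ costs $O(1)$ queries and $\mathrm{poly}(n)$ gates.

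\subsection{Counting and sampling}

Given $Q>0$, define $z\in(0,1)$ by $Q=2\sqrt z/(1-z)$. Let $\tau$ be a random integer with $\Pr[\tau=i]=\frac{1-z}{1+z}z^{|i|}$. Then $\Ex|\tau|=2z/(1-z^2)\le Q/2$. Put
\[
J=\Ex\,\bra rU^\tau\ket r.
\]
We call $Q$ \emph{adequate} for the network if $Q^2\ge100\sum_{v\in\cS}c_v$. The following lemma is proved in Appendix~\ref{app:walk}.

\begin{lemma}\label{lem:walk}
For every network, set $X$ and threshold $t$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $|X|\ge8t$, then $J\ge1/3$, whether or not $Q$ is adequate.
\item If $Q$ is adequate and $|X|\le t$, then $J\le1/7$.
\item If $Q$ is adequate and $t/2\le|X|\le8t$, then measuring $U^\tau\ket r$ gives a pendant vertex with probability at least $45^{-2}$.
\end{enumerate}
\end{lemma}

A Hadamard test with a fresh $\tau$ has outcomes $\pm1$ and mean $J$. The procedure $\textsc{Test}(X,t)$ averages $O(\log(1/\gamma))$ such outcomes. It answers \emph{heavy} if the average exceeds $1/4$, and \emph{light} otherwise. Its expected cost is $O(Q\log(1/\gamma))$ queries.

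We call a test \emph{faulty} if it answers light in case (i) or heavy in case (ii). By Hoeffding's inequality, each test is faulty with probability at most $\gamma$, whatever happened before it. We fix $\gamma=n^{-C}$ for a sufficiently large constant $C$.

\section{Algorithms}

Algorithm~\ref{alg:attempt} moves a frontier $a$ down the tree and cuts the levels behind it into intervals, which we call \emph{slabs}. Each step provides one token. With $j$ tokens, the algorithm looks for a long slab whose length times its number of vertices is at most about $(jg)^2$. If even one level is too large, the tokens are saved for the next step. After every $m$ steps, each subtree just beyond the frontier is deleted with probability $1/2$.

\begin{alg}[$\textsc{Attempt}(B,m,K)$]\label{alg:attempt}
The inputs are a real number $B\ge1$ and positive integers $m,K$.
\begin{enumerate}
\item Set $N=mK$, $g=B/m$ and $Q=30KB$. Set $\cT_0=\cT$, $a\gets0$ and $j\gets0$.
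\item For each stage $s=0,\dots,K-1$:
\begin{enumerate}
\item Repeat the following \emph{step} $m$ times.
\begin{enumerate}
\item Set $j\gets j+1$.
\item For $b\in(a,n]$, the \emph{trial at $b$} uses $\cT_s$ cut off at depth $b$. Levels up to $a$ keep their stored conductances, and levels in $(a,b]$ receive conductance $N(b-a)/j$. The trial runs $\textsc{Test}\big(X,(jg)^2/(b-a)\big)$, where $X$ is the set of vertices of $\cT_s$ on the levels $(a,b]$.
\item Label $a$ light and $n+1$ heavy. Bisect, using trials as labels, to find $b\in\{a,\dots,n\}$ with $b$ light and $b+1$ heavy.
\item If $b>a$, store the conductances of the trial at $b$, and set $a\gets b$ and $j\gets0$.
\end{enumerate}
\item Set $a_s=a$. If $s<K-1$, draw a fresh function $\chi_s$ from strings to pairwise independent fair bits. Obtain $\cT_{s+1}$ from $\cT_s$ by deleting each vertex $u$ on level $a_s+1$ with $\chi_s(u)=0$, together with its descendants.
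\end{enumerate}
\item Let $\cS$ be $\cT_{K-1}$ cut off at depth $a$, with the stored conductances. Let $X$ be its set of marked vertices.
\item If $\textsc{Test}(X,1/8)$ answers light, return ``none'' when $K=1$ and $a=n$, and ``fail'' otherwise.
\item Bisect the thresholds $2^{-3},\dots,2^{n_*}$, with the first labelled heavy and the last light, to find $t$ with $t/2$ heavy and $t$ light.
\item With this $t$, measure $U^\tau\ket r$ independently $3\cdot45^2$ times. If a pendant vertex $x'$ appears, return $x$. Otherwise return ``fail''.
\end{enumerate}
\end{alg}

For $\chi_s$ we take a random affine function over $\mathbb F_2$ of the binary encoding of a vertex, which has an $O(n)$-bit description. An attempt makes $O(NL)$ tests, so its expected number of queries is
\begin{equation}\label{eq:cost}
O(mK^2BL^2).
\end{equation}
We abort it, returning ``fail'', if it exceeds twenty times this bound. The second algorithm searches over the three parameters.

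\begin{alg}[Search]\label{alg:search}
In round $i=0,1,2,\dots$, do the following for all powers of two $m\le6n$ and $K\le2(n_*+1)$ such that $B=2^i/(mK^2)$ is at least $1$.
\begin{enumerate}
\item Run $\textsc{Attempt}(B,m,K)$ independently $\kappa=\lceil C'\log(1/\delta)\rceil$ times, where $C'$ is a sufficiently large constant.
\item If some run returns a vertex, return that vertex.
\item If more than half of the runs return ``none'', return ``none''.
\end{enumerate}
\end{alg}

\section{Analysis}

Subsection~\ref{sec:tests} shows that the tests can be trusted. Subsection~\ref{sec:schedule} converts a weighting $w$ into a schedule of target depths, and subsection~\ref{sec:progress} shows that the frontier keeps up with it. Subsections~\ref{sec:attempt} and~\ref{sec:search} complete the proof of Theorem~\ref{thm:main}. Neither $w$ nor $\mu$ is known to the algorithm.

\subsection{Accuracy of the tests}\label{sec:tests}

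A slab bought with $j$ tokens adds at most $j/N$ to the resistance of a path. Only $N$ tokens are issued, so every test is run on a network, even if earlier tests were faulty.

\begin{lemma}\label{lem:tests}
Suppose that no test in an attempt is faulty. Then every light answer implies $|X|<8t$, every heavy answer implies $|X|>t$, and $Q$ is adequate for the final network.
\end{lemma}

\begin{proof}
The first claim is immediate from the definition of a fault. It follows that a stored slab $(a,b]$ bought with $j$ tokens has total conductance at most
\[
\frac{8(jg)^2}{b-a}\cdot\frac{N(b-a)}j=8jNg^2.
\]
The same bound holds for the new slab in any trial with $|X|\le t$. In such a trial, and also in the final network,
\[
\sum_vc_v\le1+8N^2g^2=1+8K^2B^2\le Q^2/100.
\]
Thus $Q$ is adequate whenever $|X|\le t$, and a heavy answer would then be a fault.
\end{proof}

\subsection{The schedule associated with a weighting}\label{sec:schedule}

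Fix a level weighting $w$ with $p$ monotone runs. Define
\[
S_\ell=\sum_{i=1}^\ell\frac1{w_i},\qquad b_s=\max\{\ell\in\{0,\dots,D\}:S_\ell\le2^s\}\quad(s\ge0),
\]
and set $a_{-1}=b_{-1}=0$. We say that stage $s$ is \emph{on schedule} if $a_s\ge b_s$. The next lemma shows that a flow of small weighted energy is already well spread out beyond depth $b_s$.

\begin{lemma}\label{lem:abel}
For every flow $\mu$ supported at depths at most $D$, we have $\sum_{s\ge0}2^sE_{b_s+1}\le2\cE_w(\mu)$.
\end{lemma}

\begin{proof}
We have $E_{D+1}=0$, and $E_\ell-E_{\ell+1}\ge0$ by \eqref{eq:mono}. For $\ell\le D$, the condition $\ell>b_s$ is equivalent to $2^s<S_\ell$. Therefore
\[
\sum_{s\ge0}2^sE_{b_s+1}=\sum_{\ell=1}^D(E_\ell-E_{\ell+1})\sum_{s\ge0:\,2^s<S_\ell}2^s\le2\sum_{\ell=1}^D(E_\ell-E_{\ell+1})S_\ell=2\sum_{\ell=1}^D\frac{E_\ell}{w_\ell}.\qedhere
\]
\end{proof}

To track the pruning, give each $v\in\cT$ a random multiplicity. Set $Z_0(v)=1$ and
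\[
Z_{s+1}(v)=\begin{cases}Z_s(v)&\text{if }\ell_v\le a_s,\\2\chi_s(u)Z_s(v)&\text{otherwise, where $u$ is the prefix of $v$ of length $a_s+1$.}\end{cases}
\]
Since $\chi_s$ is drawn after $a_s$ has been determined, $\Ex Z_s(v)=1$. Also, $Z_s(v)>0$ exactly when $v\in\cT_s$. The frontier never retreats, so
\begin{equation}\label{eq:Z}
Z_s(v)=2^s\,\mathbf 1[v\in\cT_s]\qquad\text{whenever }\ell_v>a_{s-1}.
\end{equation}
Finally, put
\begin{equation}\label{eq:G}
G=\sum_{s=0}^{K-1}\ \sum_{v:\,\ell_v\in(b_{s-1},b_s]}w_{\ell_v}Z_s(v),\qquad\text{so that}\qquad\Ex G\le W(w).
\end{equation}

\subsection{Progress of the frontier}\label{sec:progress}

For an interval $I$ of levels, write $w_I=\min_{\ell\in I}w_\ell$.

\begin{lemma}\label{lem:cover}
Every interval $I_0\subseteq(0,D]$ has a partition into at most $\min(pL,n)$ intervals $I$ such that $\sum_I|I|/w_I\le2\sum_{\ell\in I_0}1/w_\ell$.
\end{lemma}

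\begin{proof}
Split $I_0$ into at most $p$ monotone runs. Read each run in the direction in which the numbers $1/w_\ell$ form a nonincreasing sequence $\rho_1\ge\rho_2\ge\cdots$. Group its positions into the ranges $[2^i,2^{i+1})$, of which at most $L$ are nonempty. A nonempty group $i$ contributes at most $2^i\rho_{2^i}\le2\sum_{2^{i-1}<e\le2^i}\rho_e$. Summing over groups and runs gives the inequality. There are at most $n$ nonempty intervals in total.
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that no test is faulty, $m\ge3\min(pL,n)$ and $B\ge9\sqrt{2G}$. Then the last step of each stage $s$ begins with $a\ge b_s$. In particular, every stage is on schedule.
\end{lemma}

\begin{proof}
We use induction on $s$, so that $a_{s-1}\ge b_{s-1}$. If $a_{s-1}\ge b_s$, there is nothing to prove. Otherwise partition $(a_{s-1},b_s]$ by Lemma~\ref{lem:cover}.

For any interval $I$, let $x(I)$ count the vertices of $\cT_s$ on its levels, and put $\phi(I)=\sqrt{|I|\,x(I)}$. The intervals of the partition satisfy $\sum_I|I|/w_I\le2S_{b_s}\le2^{s+1}$. By \eqref{eq:Z} and \eqref{eq:G}, they also satisfy $\sum_Iw_Ix(I)\le2^{-s}G$. Cauchy--Schwarz gives
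\begin{equation}\label{eq:phi}
\sum_I\phi(I)\le\sqrt{2G}.
\end{equation}

Fix an interval $I$ of the partition. We count the steps of stage $s$ that begin with $a+1\in I$, according to the value $b$ that bisection returns.
\begin{itemize}
\item \emph{Steps with $b=a$.} The trial at $a+1$ was heavy, so $jg<\sqrt{x(\{a+1\})}$ by Lemma~\ref{lem:tests}. Successive steps at the same $a$ have distinct positive values of $j$. Hence there are at most $\sum_{\ell\in I}\sqrt{x(\{\ell\})}/g\le\phi(I)/g$ such steps.
\item \emph{Steps with $a<b<\max I$.} The trial at $b+1$ was heavy, so $\phi((a,b+1])>g$. These intervals lie in $I$ and cover each level at most twice. By Cauchy--Schwarz, their values of $\phi$ sum to at most $\sqrt{2|I|\cdot2x(I)}=2\phi(I)$. Hence there are at most $2\phi(I)/g$ such steps.
\item \emph{Steps with $b\ge\max I$.} There is at most one.
\end{itemize}
By \eqref{eq:phi} and $g=B/m$, the number of steps that begin with $a<b_s$ is at most
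\[
\min(pL,n)+\frac{3m\sqrt{2G}}B\le\frac{2m}3<m.\qedhere
\]
\end{proof}

\subsection{Algorithm \ref{alg:attempt}}\label{sec:attempt}

We must also show that pruning leaves a solution behind. This needs some care, because the levels at which we prune depend on the earlier random bits. The following lemma is proved in Appendix~\ref{app:survival}.

\begin{lemma}\label{lem:survival}
Suppose that $\cE_w(\mu)\le1/800$ and $2^{K-1}\ge k_\mu$. The probability that every stage is on schedule and yet the final network has no marked vertex is at most $11/100$.
\end{lemma}

Let $\Phi=\sqrt{W(w)\cE_w(\mu)}$ in case (a) of Theorem~\ref{thm:main}, and $\Phi=\sqrt{W(w)S_D}$ in case (b). In both cases $\Phi$ is unchanged by rescaling $w$. Considering the first level alone shows that $\Phi\ge1$.

\begin{prop}\label{prop:attempt}
Let $m\ge3\min(pL,n)$ and $B\ge1200\Phi$. In case (a), if $K\ge1+\log_2k_\mu$, the attempt returns a marked vertex with probability at least $2/3$. In case (b), if $K=1$, it returns ``none'' with probability at least $2/3$.
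\end{prop}

\begin{proof}
By Markov's inequality, the query cutoff is reached with probability at most $1/20$, so we analyse the attempt without it. For the parameters used by Algorithm~\ref{alg:search}, an attempt makes $O(n^2L)$ tests. By the choice of $\gamma$, the probability that any of them is faulty is at most $1/100$.

In case (a), rescale $w$ so that $\cE_w(\mu)=1/800$. Then $W(w)=800\Phi^2$. By \eqref{eq:G}, we have $G\le8000\Phi^2$ except with probability $1/10$, and this implies $9\sqrt{2G}\le B$. If in addition there is no fault, every stage is on schedule by Lemma~\ref{lem:progress}. Outside the event of Lemma~\ref{lem:survival}, the final set $X$ is then nonempty.

By Lemma~\ref{lem:tests}, the test in line 4 now answers heavy, and line 5 finds $t$ with $t/2<|X|<8t$. By Lemma~\ref{lem:walk}(iii), line 6 fails with probability at most $e^{-3}<1/20$. The total failure probability is at most
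\[
\frac1{20}+\frac1{100}+\frac1{10}+\frac{11}{100}+\frac1{20}<\frac13.
\]

In case (b), rescale $w$ so that $S_D=1$. Then $b_0=D$ and $G=\Phi^2$. If there is no fault, Lemma~\ref{lem:progress} shows that the last step begins with $a\ge D$. Every trial in that step has $X=\emptyset$ and answers light, so the step ends with $a=n$. The test in line 4 also answers light, and the attempt returns ``none''.
\end{proof}

\subsection{Algorithm \ref{alg:search}}\label{sec:search}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the least power of two that is at least $3\min(pL,n)$. In case (a), let $K$ be the least power of two that is at least $1+\log_2k_\mu$. In case (b), let $K=1$. Both values lie in the ranges used by Algorithm~\ref{alg:search}. Proposition~\ref{prop:attempt} applies to them in the first round $i$ with $2^i\ge1200\Phi mK^2$.

Each round has $O(L^2)$ pairs $(m,K)$. By \eqref{eq:cost} and the cutoff, the number of queries up to the end of round $i$ is
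\[
O(2^iL^4\kappa)=O\big(p\,\Phi K^2L^5\log(1/\delta)\big),
\]
as claimed.

It remains to bound the error. Let $i_*$ be the least of these rounds over all choices of $w$ and $\mu$. The constant weighting shows that $i_*=O(n)$. By Proposition~\ref{prop:attempt} and Hoeffding's inequality, the appropriate batch of $\kappa$ attempts in round $i_*$ gives a correct answer except with probability $\delta/2$.

Any vertex returned is marked, so the only possible wrong answer is ``none'' in case (a). An attempt returns ``none'' only if its final network is the whole tree and line 4 answers light. When $|X|\ge1$, this is a fault and has probability at most $\gamma$. A majority of a batch therefore returns ``none'' with probability at most $(4\gamma)^{\kappa/2}$. There are $O(nL)$ batches with $K=1$ up to round $i_*$. For large enough $C$ and $C'$, their total contribution is at most $\delta/2$.

The algorithm stores at most $n$ slabs and $O(n)$ hash functions at a time. The bounds on qubits and gates follow from subsection~\ref{sec:walk}.
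\end{proof}

\section{Optimality of the algorithm}

We use the spectral adversary method \cite{BSS,SS} in the following form. Let $\Gamma\ne0$ be a nonnegative matrix with rows indexed by the yes-inputs of a promise problem and columns indexed by its no-inputs. For a query $z$, let $\Delta_z$ be the zero-one matrix that indicates the pairs whose answers to $z$ differ. Then the bounded-error quantum query complexity is $\Omega(\|\Gamma\|/\max_z\|\Gamma\circ\Delta_z\|)$, where $\circ$ is the entrywise product. We also use the fact that a nonnegative matrix with row sums at most $\alpha$ and column sums at most $\alpha'$ has norm at most $\sqrt{\alpha\alpha'}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that every $k_\ell$ equals $1$. Consider all trees over the alphabet $\mathbb Z_{2d_0}$ with level sizes $t_\ell$ and at most $d_0$ children per vertex. Let $\mathcal X$ be the set of pairs $(\cT,x)$, where $\cT$ is such a tree and $x$ is a vertex at depth $n$. The yes-input $(\cT,x)$ has only $x$ marked, and the no-input $\cT$ has no marks. A search algorithm distinguishes the two cases with one more query.

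We may suppose that a query to a string reports whether it is absent, unmarked or marked. This oracle simulates $f$ and $h$ at constant cost.

\emph{The matrix.} A \emph{move on level $\ell$} from $(\cT,x)$ is defined as follows. Let $v$ be the prefix of $x$ of length $\ell$. Choose a uniform vertex $u$ on level $\ell$ and an independent uniform $\beta\in\mathbb Z_{2d_0}^{n-\ell}$. Apply the map
\[
v\omega\mapsto u(\omega+\beta),\qquad u\omega\mapsto v(\omega+\beta),
\]
fixing all other strings. Here $\omega+\beta$ means componentwise addition of the prefix of $\beta$ of length $|\omega|$. The two rules agree if $u=v$. The move exchanges and relabels two subtrees, so the result $(\cT',x')$ lies in $\mathcal X$.

The move from $(\cT',x')$ with choices $v$ and $-\beta$ undoes this move and has the same probability. Hence the transition matrix $P_\ell$ is symmetric and stochastic. Put
\[
\Gamma'=\sum_{\ell=1}^n\sqrt{t_\ell}\,P_\ell,\qquad\Gamma=\Gamma'V,
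\]
where $V$ is the isometry $\ket\cT\mapsto t_n^{-1/2}\sum_x\ket{\cT,x}$. The all-ones vector lies in the range of $V$, so $\|\Gamma\|\ge\sum_\ell\sqrt{t_\ell}$. Define $\Delta'_z$ on $\mathcal X\times\mathcal X$ by regarding a column $(\cT',x')$ as the no-input $\cT'$. Then $\Gamma\circ\Delta_z=(\Gamma'\circ\Delta'_z)V$.

\emph{One query.} Fix a string $z$. If a move on level $\ell$ connects inputs that answer $z$ differently, then $z$ has prefix $u$ or $v$ and belongs to $\cT$ or $\cT'$. In particular, $e=|z|-\ell\ge0$. We bound the four resulting classes of moves separately. A vertex has at most $d_0^e$ descendants at distance $e$, so a uniform extension of it by $e$ symbols lies in the tree with probability at most $2^{-e}$.
\begin{itemize}
\item Suppose $z=u\omega\in\cT'$, so that $v(\omega-\beta)\in\cT$. Given the row, the conditions on $u$ and $\beta$ hold with probability at most $2^{-e}/t_\ell$. Column sums are at most $1$.
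\item Suppose $z=u\omega\in\cT$, so that $v(\omega+\beta)\in\cT'$. Row sums are at most $1/t_\ell$. A column sum is a probability over the reverse move, in which $v$ and $\beta$ are uniform, and is at most $2^{-e}$.
\item The two classes with prefix $v$ are the reversals of these, and give the transposed matrices.
\end{itemize}
Each class contributes a matrix of norm at most $2^{-e/2}/\sqrt{t_\ell}$. Consequently
\[
\|\Gamma\circ\Delta_z\|\le\sum_{\ell\le|z|}\sqrt{t_\ell}\,\|P_\ell\circ\Delta'_z\|\le4\sum_{e\ge0}2^{-e/2}<14,
\]
and $\Omega(\sum_\ell\sqrt{t_\ell})$ queries are necessary.

\emph{Many solutions.} For general $k_\ell$, fix a tree $\mathcal B$ in which every vertex on level $\ell-1$ has $k_\ell/k_{\ell-1}$ children. Replace each $\cT$ by the tree of pairs $(v,y)\in\cT\times\mathcal B$ of equal depth, with $(v,y)$ marked when $v$ is. This is a tree over an alphabet of size $2d_0^2$. It has level sizes $t_\ell k_\ell$, and its solutions are evenly spread over $k_\ell$ ancestors on level $\ell$.

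A query to this tree can be simulated with $O(1)$ queries to $\cT$, so the lower bound carries over. Every flow has $E_\ell\ge1/k_\ell$, with equality for the uniform flow. Hence $\Lambda=\sum_\ell\sqrt{t_\ell}$.
\end{proof}

When the distribution of the solutions is unknown, an additional factor is unavoidable.

\begin{prop}\label{prop:logk}
On the complete binary tree of depth $2s$, there is a family of markings with $k\le2^s$ and $\Lambda=O(2^{s/2})$ for which finding a marked vertex with probability $2/3$ requires $\Omega(\sqrt s\,2^{s/2})$ queries. In particular, $\Ot(\Lambda)$ queries do not suffice even when $q=1$.
\end{prop}

\begin{proof}
For $1\le j\le s$ and $\omega\in\{0,1\}^s$, mark the strings $y\omega$ with $y\in\{0,1\}^j$. For the uniform flow, $T_\ell E_\ell$ equals $1$ when $\ell\le j$, equals $2^{\ell-j}$ when $j<\ell\le j+s$, and vanishes afterwards. So $\Lambda=O(2^{s/2})$. The $s2^s$ marked sets are pairwise disjoint. Finding a marked vertex therefore solves unstructured search over the pairs $(j,\omega)$, which needs $\Omega(\sqrt{s2^s})$ queries \cite{BBBV}.
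\end{proof}

\section{Level energies and the parameter $\Lambda$}\label{sec:Lambda}

We now derive the two corollaries by choosing weightings, and then compare them with the earlier bounds.

\begin{proof}[Proof of Corollary~\ref{cor:Lambda}]
Let $\mu$ attain the minimum in \eqref{eq:Lambda}. Let $D$ be the least depth such that at least half of the mass of $\mu$ lies at depths at most $D$. Each level $\ell\le D$ carries total current greater than $1/2$ on at most $k$ vertices, so $1/(4k)\le E_\ell\le1$.

Let $e_\ell$ be $E_\ell$ rounded up to an integer power of two. By \eqref{eq:mono}, this sequence changes value at most $\log_2(4k)$ times on $(0,D]$. Let $\widehat T_\ell=\Theta(T_\ell)$ have $q$ monotone runs, and put
\[
w_\ell=\sqrt{e_\ell/\widehat T_\ell}\qquad(1\le\ell\le D).
\]
This weighting has at most $\min(q+\log_2(4k),n)$ monotone runs, and $W(w)=O(\Lambda)$.

Let $\mu'$ be $\mu$ conditioned on depth at most $D$. Its level energies are at most $4E_\ell$, so $\cE_w(\mu')=O(\Lambda)$. Theorem~\ref{thm:main}(a) gives the bound for $q$-run profiles. For an arbitrary tree, take $\widehat T_\ell=T_\ell$ and $p\le n$, and note that $\log(2k)=O(n)$.
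\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spread}]
If there is a marked vertex, let $\mu$ be concentrated on one such vertex. Then $k_\mu=1$ and $\cE_w(\mu)\le\sum_\ell1/w_\ell$. So in both cases of Theorem~\ref{thm:main}, every weighting that covers the whole tree gives cost $\Ot\big(p\sqrt{W(w)\sum_\ell1/w_\ell}\big)$.

For the first bound, let $c$ be an integer median depth and take $w_\ell=1+|\ell-c|$. Then $p\le2$, $W(w)\le T(1+\sigma)$ and $\sum_\ell1/w_\ell=O(\log n)$. For the second, take $w_\ell=\widehat T_\ell^{-1/2}$ on the nonempty levels.
\end{proof}

\paragraph{An exponential improvement.}
Consider a tree of depth $n$ with live and dead vertices and a live root. Above depth $n$, each live vertex has four live children and one dead child, and each dead vertex has two dead children. The live vertices at depth $n$ are marked. Then $T_\ell\le\frac32 4^\ell$, and the uniform flow has $E_\ell=4^{-\ell}$. So $\Lambda=O(n)$, and our algorithm makes $\Ot(n^4)$ queries.

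The earlier bounds are all exponential on this tree.
\begin{itemize}
\item Since $T\ge4^n$ and $R\ge1/4$, we have $\sqrt{TR}=\Omega(2^n)$.
\item The random walk first moves to the dead child of the root with probability $1/5$, and then needs $\Omega(2^n)$ expected steps to return. Hence $\sqrt{\mathrm{HT}}=\Omega(2^{n/2})$.
\item Depth-first search in a random order enters a dead subtree within the first $\lfloor n/2\rfloor$ levels except with probability $(4/5)^{\lfloor n/2\rfloor}$. In that case $T'\ge2^{n/2}$, so polynomially many restarts do not help.
\end{itemize}
This example separates the general guarantees. It is not a separation between quantum and classical algorithms.

\paragraph{A polynomial improvement with one solution.}
Take a complete binary tree with $4^s$ leaves, and extend one leaf by a path of length $2^s$ that ends at the only marked vertex. Then $T=\Theta(4^s)$, $R=\Theta(2^s)$ and $\mathrm{HT}=\Theta(TR)$. Both $\sqrt{TR}$ and $\sqrt{\mathrm{HT}}$ are $\Theta(T^{3/4})$. Here $q=2$ and $\Lambda=O(2^s)$, so our algorithm makes $\Ot(\sqrt T)$ queries.

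\section{Future directions}

The main remaining question is whether the factor $q$ in Corollary~\ref{cor:Lambda} can be removed. It matters most for deep trees whose width oscillates many times. Our algorithm returns to the root for each slab boundary that it learns, and avoiding this would seem to require learning different weights in different branches.

The power of $\log k$ is also open. For bounded $q$, the results above place it between $1/2$ and $3$. Finally, we have optimised queries and allowed $\mathrm{poly}(n)$ gates for each one. The exponential improvement holds for gate counts as well, but transferring the polynomial improvements would need a more careful implementation of the walk.

\appendix

\section{Proof of Lemma \ref{lem:walk}}\label{app:walk}

Let
\[
H=\tfrac14(2I-U-U^\dagger)=\Pi_0+\Pi_1-\Pi_0\Pi_1-\Pi_1\Pi_0,
\]
which is positive semidefinite. For a complex number $u$ with $|u|=1$, summing two geometric series gives
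\[
\Ex\,u^\tau=\frac{(1-z)^2}{|1-zu|^2}=\frac1{1+Q^2(2-u-\bar u)/4}.
\]
Hence $\Ex\,U^\tau=(I+Q^2H)^{-1}$. Define the real vector $\ket\xi=(I+Q^2H)^{-1}\ket r$, so that $J=\langle r|\xi\rangle$. Let $Y=|X|/(8t)$ be the total pendant conductance, and let $P$ project onto the pendant vertices.

\emph{A lower bound on $J$.} Suppose $X\ne\emptyset$. Let $\alpha_v$ be the fraction of the pendant vertices that lie in the subtree rooted at $v$. Put $\ket\zeta=\sum_v\alpha_vc_v^{-1/2}\ket v$, where the sum includes the root and the pendant vertices. For $v\in\cS$ we have $\alpha_v=\sum_{u\leftarrow v}\alpha_u$. So $\ket\zeta$ is orthogonal to every $\ket{\psi_v}$, and $H\ket\zeta=0$.

The root contributes $1$ to $\|\zeta\|^2$, and the pendant vertices contribute $1/Y$. The remaining vertices contribute at most $\sum_{v\in\cS\setminus\{r\}}\alpha_v/c_v$. This is the average resistance of the paths from $r$ to $X$, and is at most $1$. Since $\langle r|\zeta\rangle=1$,
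\begin{equation}\label{eq:Jlow}
J\ge\frac1{\|\zeta\|^2}\ge\frac1{2+1/Y}.
\end{equation}
If $|X|\ge8t$, then $Y\ge1$, and (i) follows.

\emph{An upper bound on $J$.} On $\ker\Pi_1$, the operator $H$ equals $(I-\Pi_1)\Pi_0$. This subspace is therefore invariant under $H$. It contains $\ket r$, and hence $\ket\xi$. It follows that
\begin{equation}\label{eq:energy}
J=\bra\xi(I+Q^2H)\ket\xi=\|\xi\|^2+Q^2\|\Pi_0\xi\|^2.
\end{equation}
The vectors $\sqrt{\nu_v}\ket{\psi_v}$ telescope:
\[
\ket r=\sum_{v\in\cS}\sqrt{\nu_v}\ket{\psi_v}+\frac1{\sqrt{8t}}\sum_{x\in X}\ket{x'}.
\]
Take the inner product with $\ket\xi$. The terms $\ket{\psi_v}$ of odd depth drop out. With $\lambda=Q^{-2}\sum_{v\in\cS:\,\ell_v\text{ even}}\nu_v$, Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
J\le\sqrt\lambda\;Q\|\Pi_0\xi\|+\sqrt Y\,\|P\xi\|.
\end{equation}
A second application, together with \eqref{eq:energy}, gives $J\le\sqrt{(\lambda+Y)J}$. Thus $J\le\lambda+Y$.

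Each conductance appears at most once in the sum defining $\lambda$. If $Q$ is adequate, we therefore have $\lambda\le(1+Y)/100$. If also $|X|\le t$, then $Y\le1/8$ and $J\le9/800+1/8<1/7$. This proves (ii).

\emph{Sampling.} Under the hypotheses of (iii), $1/16\le Y\le1$. So $\lambda\le1/50$, and $J\ge1/18$ by \eqref{eq:Jlow}. By \eqref{eq:energy} and \eqref{eq:split},
\[
\|P\xi\|\ge\sqrt Y\,\|P\xi\|\ge J-\sqrt{\lambda J}\ge J\Big(1-\sqrt{18/50}\Big)=\frac{2J}5\ge\frac1{45}.
\]
By Jensen's inequality, the probability of a pendant outcome is $\Ex\|PU^\tau\ket r\|^2\ge\|P\xi\|^2\ge45^{-2}$. \qed

\section{Survival of a marked vertex under pruning}\label{app:survival}

We prove Lemma~\ref{lem:survival}. By Lemma~\ref{lem:abel},
\begin{equation}\label{eq:small}
\sum_{s\ge0}2^sE_{b_s+1}\le\frac1{400}.
\end{equation}
Let $\mathcal F_s$ be the history of the attempt up to the moment just before $\chi_s$ is drawn. It determines $a_s$ and $Z_s$. Define
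\[
M_s=\sum_x\mu(x)Z_s(x),\qquad F_s(\ell)=\sum_{u:\,\ell_u=\ell}Z_s(u)\,\theta_u^2.
\]
The prunings before stage $s$ take place on levels at most $a_{s-1}+1$. So $Z_s$ is constant on the subtree of any vertex deeper than $a_{s-1}$. This has two consequences. First, by \eqref{eq:mono}, $F_s(\ell)$ is nonincreasing in $\ell$ for $\ell>a_{s-1}$. Second, for $s<K-1$,
\[
M_{s+1}-M_s=\sum_{u:\,\ell_u=a_s+1}(2\chi_s(u)-1)\,Z_s(u)\,\theta_u.
\]
Given $\mathcal F_s$, this increment has mean zero. By pairwise independence and \eqref{eq:Z}, its conditional variance is $2^sF_s(a_s+1)$.

\emph{The variance of a stage that is on schedule.} Fix $s$, and put $y_i=1+\max(b_s,a_{i-1})$ for $0\le i\le s$. For $i<s$, the level $y_{i+1}$ is determined by $\mathcal F_i$, and $\Ex[Z_{i+1}(u)\mid\mathcal F_i]=Z_i(u)$ for every $u$. Since $y_{i+1}\ge y_i>a_{i-1}$, we obtain
\[
\Ex F_{i+1}(y_{i+1})=\Ex F_i(y_{i+1})\le\Ex F_i(y_i).
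\]
Iterating gives $\Ex F_s(y_s)\le F_0(b_s+1)=E_{b_s+1}$. If stage $s$ is on schedule, then $a_s+1\ge y_s$, and so $F_s(a_s+1)\le F_s(y_s)$. Hence
\[
\Ex\Big[\mathbf 1[a_s\ge b_s]\,(M_{s+1}-M_s)^2\Big]\le2^sE_{b_s+1}.
\]

\emph{The surviving mass.} Put
\[
M'=1+\sum_{s=0}^{K-2}\mathbf 1[a_s\ge b_s]\,(M_{s+1}-M_s).
\]
The summands are martingale differences. By \eqref{eq:small}, $M'$ has mean $1$ and variance at most $1/400$. Chebyshev's inequality gives $\Pr[M'\le1/2]\le1/100$. When every stage is on schedule, $M'=M_{K-1}$.

\emph{The mass beyond the frontier.} At most $k_\mu$ vertices on any level carry current. By Cauchy--Schwarz, \eqref{eq:small} and $k_\mu\le2^{K-1}$, the $\mu$-mass at depths greater than $b_{K-1}$ is
\[
\sum_{u:\,\ell_u=b_{K-1}+1}\theta_u\le\sqrt{k_\mu E_{b_{K-1}+1}}\le\frac1{20}.
\]
Let $M''$ be the contribution of those depths to $M_{K-1}$. Then $\Ex M''\le1/20$, so $\Pr[M''\ge1/2]\le1/10$.

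Except with probability $11/100$, therefore, $M'>1/2>M''$. If every stage is also on schedule, then $M_{K-1}>M''$. Some marked vertex of depth at most $b_{K-1}\le a_{K-1}$ then belongs to $\cT_{K-1}$, and hence to the final network. \qed

\begin{thebibliography}{99}
\bibitem{AV} D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.
\bibitem{AK} A.~Ambainis and M.~Kokainis. Quantum algorithm for tree size estimation, with applications to backtracking and 2-player games. \emph{STOC}, 2017. arXiv:1704.06774.
\bibitem{AGJ} S.~Apers, A.~Gily\'en and S.~Jeffery. A unified framework of quantum walk search. \emph{STACS}, 2021. arXiv:1912.04233.
\bibitem{AP} S.~Apers and S.~Piddock. Elfs, trees and quantum walks. arXiv:2211.16379.
\bibitem{ARZ} S.~Apers, J.~Roland and Y.~Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013.
\bibitem{BSS} H.~Barnum, M.~Saks and M.~Szegedy. Quantum query complexity and semi-definite programming. \emph{CCC}, 2003.
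\bibitem{Bel} A.~Belovs. Quantum walks and electric networks. arXiv:1302.3143.
\bibitem{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.} 26, 1997.
\bibitem{BKS} S.~Boixo, E.~Knill and R.~Somma. Eigenpath traversal by phase randomization. \emph{Quantum Inf.\ Comput.} 9, 2009.
\bibitem{Chen} P.~C.~Chen. Heuristic sampling: a method for predicting the performance of tree searching programs. \emph{SIAM J.\ Comput.} 21, 1992.
\bibitem{JW} M.~Jarret and K.~Wan. Improved quantum backtracking algorithms using effective resistance estimates. \emph{Phys.\ Rev.\ A} 97, 2018. arXiv:1711.05295.
\bibitem{Lyo} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann.\ Probab.} 20, 1992.
\bibitem{Mon} A.~Montanaro. Quantum-walk speedup of backtracking algorithms. \emph{Theory of Computing} 14, 2018. arXiv:1509.02374.
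\bibitem{MonBB} A.~Montanaro. Quantum speedup of branch-and-bound algorithms. arXiv:1906.10375.
\bibitem{Pid} S.~Piddock. Quantum walk search algorithms and effective resistance. arXiv:1912.04196.
\bibitem{SS} R.~\v Spalek and M.~Szegedy. All quantum adversary methods are equivalent. \emph{Theory of Computing} 2, 2006.
\bibitem{Vih} J.~Vihrovs. Quantum search on computation trees. arXiv:2505.22405.
\end{thebibliography}

\end{document}
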